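\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Step}[2]{\medskip\noindent\textbf{Step #1} (#2).}

\title{The Number of Stationary Blocks Needed in Zero-Sum\\ Stochastic Games with a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite zero-sum stochastic games with payoffs in $[0,1]$, and a player who must use a stationary strategy on each of $K$ blocks of stages, fixed in advance. We study his loss, taken from the worst stage and state, as the duration tends to infinity. It can always be kept below $1/(2K)$, by strategies that satisfy the constant payoff property. The constant $1/2$ is optimal, and blocks of equal length give no bound $C/K$ valid for all games. In a given game, the least loss is either zero with a single block, or of order $R^{-K}$ for some $R>1$, or of order between $K^{-\nu-1}$ and $K^{-\nu}$ for some rational $\nu\ge1$. In the last case it is of order exactly $K^{-\nu}$ if the opponent can pause the game. Every $R>1$ and every rational $\nu\geq 1$ occur.
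\end{abstract}

\section*{Introduction}

In a zero-sum stochastic game \cite{Sh53}, two opponents repeatedly choose actions, which determine a stage payoff and the law of the next state. In this paper, states and actions are finite in number and payoffs lie in $[0,1]$. The $n$-stage game averages the first $n$ payoffs and has a value $v_n$. The $\lambda$-discounted game gives weight $\lambda(1-\lambda)^{m-1}$ to stage $m$ and has a value $v_\lambda$. Bewley and Kohlberg \cite{BK76} proved that both values tend to one limit $v^*$. The optimal strategies are less alike. A discounted game can be played optimally with a stationary strategy, whereas backward induction in the $n$-stage game may prescribe new mixed actions at every stage.

Ragel and Ziliotto \cite{RZ24} study an intermediate class, the \emph{adapted strategies}. These cut the game into blocks of equal length. On each block they play a stationary strategy that is optimal for a discount factor tied to the remaining duration. Such strategies are asymptotically optimal when the number of blocks tends to infinity. When it does so slowly enough, they also satisfy the \emph{constant payoff property} of \cite{SVV10}: the expected average payoff over any initial fraction of the game is close to $v^*$. The number of blocks thus governs the whole construction, but it is not quantified. We ask the following question.

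\begin{quote}
\emph{How many blocks are needed to play $\eps$-optimally in a long game, and where should they be placed?}
\end{quote}

We allow blocks of any lengths and any stationary strategy on each block, and we require near-optimality from every stage and state. Our first answer is universal: $\ceil{1/(2\eps)}$ blocks suffice in every game, once the duration is large. With $K$ blocks, one should switch when $(k/K)^2n$ stages remain, and the resulting profile has the constant payoff property. The constant $1/2$ cannot be lowered. With equal blocks, no constant works for all games.

Our second answer concerns a fixed game. Let $R\in[1,+\infty]$ be the largest ratio of discount factors that a single stationary strategy can handle with vanishing error. If $R=+\infty$, one block suffices for every $\eps$. If $1<R<+\infty$, the number of blocks needed is $\log_R(1/\eps)+O(1)$. If $R=1$, its order lies between $\eps^{-1/(\nu+1)}$ and $\eps^{-1/\nu}$, for a rational $\nu\ge1$ attached to the game. In this last case we obtain the exact order, $\eps^{-1/\nu}$, only when the opponent has an action that pauses the game. All values of $R$ and $\nu$ occur in games of that kind with at most four states.

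The idea of following discounted optimal strategies in the $n$-stage game comes from \cite{Z18}, where the discount factor changes at every stage, and it goes back to an argument of Neyman \cite{N03}. Comparing the two evaluations block by block is also the method of the Tauberian theorem of \cite{Z16}. That some finite number of blocks suffices for a given $\eps$ is implicit in these works and in \cite{RZ24}. What we add are the sharp bounds, the lower bounds against all block strategies, and the classification. The constant payoff statement follows from the theorem of Catoni, Oliu-Barton and Ziliotto \cite{COZ21} on discounted games, as in \cite{RZ24}. Games with stationary optimal strategies were studied in \cite{BK78}. For the long-run average payoff, the complexity of strategies has been measured by the number of mixed actions \cite{FTV01} and by memory \cite{HIN25}. These results concern an unknown or infinite duration, where Markov strategies can be worthless \cite{BF68}, and they do not bound the number of blocks.

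Section \ref{sec:model} gives the model and the four theorems. Section \ref{sec:upper} proves the universal bound and Section \ref{sec:sharp} its optimality. Section \ref{sec:prelim} prepares the classification, which is proved in Section \ref{sec:regimes}. Section \ref{sec:examples} constructs the examples, and Section \ref{sec:persp} lists what remains open.

\section{Model and Main Results}\label{sec:model}

\subsection{Stochastic Games}

\paragraph{Model}
A game $\Gamma$ consists of finite sets $\Omega$, $I$, $J$, a payoff function $g:\Omega\times I\times J\to[0,1]$ and a transition function $q:\Omega\times I\times J\to\Delta(\Omega)$. At stage $m$, knowing the past and the state $\omega_m$, the players simultaneously select $i_m\in I$ and $j_m\in J$. Player 2 pays $g_m:=g(\omega_m,i_m,j_m)$ to Player 1, and $\omega_{m+1}$ has law $q(\omega_m,i_m,j_m)$. In examples we let the action sets depend on the state, which amounts to duplicating actions. We write $\Gamma_n$ and $\Gamma_\lambda$ for the $n$-stage and discounted games.

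Inequalities between vectors of $\R^\Omega$ are coordinatewise, $\norm{\cdot}$ is the supremum norm, and real numbers are identified with constant vectors. By \cite{BK76}, $v_n$ and $v_\lambda$ converge to $v^*\in[0,1]^\Omega$. In particular,
\begin{equation}\label{eq:BK}
\max_{1\le r\le n}\norm{rv_r-rv^*}=o(n).
\end{equation}

\paragraph{Stationary strategies}
For a stationary strategy $x:\Omega\to\Delta(I)$ and $f\in\R^\Omega$, set
\[
\Psi_x(f)(\omega):=\min_{j\in J}\sum_{i\in I}x(i|\omega)\Big(g(\omega,i,j)+\sum_{\omega'}q(\omega'|\omega,i,j)f(\omega')\Big),
\qquad H_x(f):=\Psi_x(f)-f .
\]
The map $\Psi_x$ is monotone and commutes with the addition of constants. Each coordinate of $H_x$ is concave.

We call $s=(1-\lambda)/\lambda$ the \emph{horizon} of $\Gamma_\lambda$, and we write $\bar v_s:=v_\lambda$. Let $u_s(x)$ be the vector that $x$ guarantees in that game. It is the fixed point of the monotone contraction $w\mapsto\Psi_x(sw)/(s+1)$. Hence $0\le u_s(x)\le\bar v_s$, with $u_s(x)=\bar v_s$ when $x$ is optimal \cite{Sh53}, and for all $w\in\R^\Omega$ and $\epsilon\geq0$,
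\begin{equation}\label{eq:disc}
H_x(su_s(x))=u_s(x),\qquad\qquad H_x(sw)\ge w-\epsilon\ \Longrightarrow\ u_s(x)\ge w-\epsilon .
\end{equation}

\paragraph{Markov strategies}
We index stages by the number $r=n-m$ of stages that follow them. A Markov strategy of Player 1 in $\Gamma_n$ is then a sequence $\sigma=(z_r)_{0\le r<n}$ of stationary strategies. By backward induction, the total payoff it guarantees over the last $r$ stages is the vector $W_r$ given by
\[
W_0=0,\qquad W_{r+1}=\Psi_{z_r}(W_r).
\]
We have $W_r\le rv_r$. Throughout the paper we write
\[
E_r:=rv^*-W_r\qquad\text{and}\qquad D_r:=\max_{\omega}E_r(\omega).
\]

\subsection{Block Strategies and the Universal Bound}

\begin{definition}
A Markov strategy $\sigma=(z_r)$ is a \emph{$K$-block strategy} if $\{0,\dots,n-1\}$ splits into at most $K$ intervals on each of which $z_r$ is constant. We set
\[
\operatorname{loss}(\sigma):=\frac1n\max_{1\le r\le n}\norm{rv_r-W_r},
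\qquad
L_K(\Gamma):=\limsup_{n\to+\infty}\ \inf_\sigma\ \operatorname{loss}(\sigma),
\]
the infimum being over $K$-block strategies in $\Gamma_n$. We define $L_K^{=}(\Gamma)$ in the same way, with blocks delimited by the integers $\ceil{kn/K}$.
\end{definition}

A strategy with loss at most $\eps$ is $\eps$-optimal in $\Gamma_n$, and it loses at most $\eps n$ in total from any later stage and state. By \eqref{eq:BK}, the loss differs by $o(1)$ from both $\max_r D_r/n$ and $\max_r\norm{E_r}/n$. Everything we say applies to Player 2 after exchanging the roles.

\begin{definition}
Player 2 \emph{can pause} if for each state $\omega$ he has an action $j$ such that $q(\omega|\omega,i,j)=1$ and $g(\omega,i,j)=v^*(\omega)$ for all $i$.
\end{definition}

\begin{remark}\label{rem:pause}
If Player 2 can pause, then $W_{r+1}\le W_r+v^*$, so $0\le E_r\le E_{r+1}$. Up to $o(1)$, the loss is then attained at $r=n$. In such games our lower bounds therefore apply to $\eps$-optimality in the usual sense.
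\end{remark}

\begin{definition}
Let $0=t_0<t_1<\dots<t_K=1$, and for each $\lambda$ let $(x_\lambda,y_\lambda)$ be optimal stationary strategies in $\Gamma_\lambda$. For $n$ large, the associated \emph{calibrated profile} $(\sigma_n,\tau_n)$ plays $(x_\lambda,y_\lambda)$ on the block $a\le r<b$, where $a=\ceil{t_{k-1}n}$, $b=\ceil{t_kn}$, and $\lambda$ is given by
\begin{equation}\label{eq:calib}
(1-\lambda)^{b-a}=\frac ab\quad\text{if }k\ge2,\qquad\qquad \lambda=\frac1b\quad\text{if }k=1 .
\end{equation}
\end{definition}

Seen from the start of a block with $k\ge2$, the stages that follow the block then have the same total weight in $\Gamma_\lambda$ as in the remaining $b$-stage game. The adapted strategies of \cite{RZ24} use $\lambda=1/b$ on their blocks.

\begin{theorem}\label{thm:upper}
In any finite game with payoffs in $[0,1]$, a calibrated profile satisfies
\begin{equation}\label{eq:upper}
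\limsup_{n\to+\infty}\operatorname{loss}(\sigma_n)\le\frac{t_1}{e}+\frac18\sum_{k=2}^K(t_k-t_{k-1})\ln\frac{t_k}{t_{k-1}} .
\end{equation}
It has the constant payoff property: $\E^\omega_{\sigma_n,\tau_n}\big[\frac1{tn}\sum_{m=1}^{\ceil{tn}}g_m\big]\to v^*(\omega)$ for all $\omega$ and $t\in(0,1)$. The choices $t_k=(k/K)^2$ and $t_k=k/K$ give, for every $K\ge1$,
\[
L_K(\Gamma)<\frac1{2K}\qquad\text{and}\qquad L^=_K(\Gamma)\le\frac{3+\ln K}{8K}.
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
For each even $N\ge2$ there is a game $G_N$ with $N+1$ states and payoffs in $[0,1]$, in which Player 2 can pause, such that
\[
\liminf_{K\to+\infty}K\,L_K(G_N)\ge\frac{N^2}{2(N+2)^2}
\qquad\text{and}\qquad
\liminf_{K\to+\infty}K\,L^=_K(G_N)\ge\frac N{16}.
\]
Consequently, $\sup_\Gamma\liminf_K KL_K(\Gamma)=1/2$ and $\sup_\Gamma\liminf_K KL^=_K(\Gamma)=+\infty$.
\end{theorem}

\subsection{The Three Regimes}

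\begin{definition}
A ratio $\theta\ge1$ is \emph{robust} if there are stationary strategies $(x^s)_{s>0}$ such that
\[
\sup_{s\le t\le\theta s}\norm{u_t(x^s)-v^*}\underset{s\to+\infty}{\longrightarrow}0 .
\]
The ratio $1$ is always robust. We denote by $R\in[1,+\infty]$ the supremum of the robust ratios.
\end{definition}

\begin{theorem}\label{thm:regimes}
Let $\Gamma$ be a finite game with payoffs in $[0,1]$. There are constants $c,C>0$, depending only on $\Gamma$, such that the following holds for all $K\ge1$.
\begin{enumerate}
\item If $R=+\infty$, then $L_K(\Gamma)=0$.
\item If $1<R<+\infty$, then $cR^{-K}\le L_K(\Gamma)\le R^{-K}$.
\item If $R=1$, there is a rational number $\nu\ge1$, defined by \eqref{eq:nu} below, such that
\[
cK^{-\nu-1}\le L_K(\Gamma)\le CK^{-\nu}.
\]
If moreover Player 2 can pause, then $cK^{-\nu}\le L_K(\Gamma)\le CK^{-\nu}$.
\end{enumerate}
\end{theorem}

In particular, if some fixed number of blocks gives a vanishing loss, then one block does. Also, a loss that decays faster than every power of $K$ decays at least exponentially.

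\begin{theorem}\label{thm:examples}
Every $R\in(1,+\infty)$ occurs in a game with three states. For every rational $\nu\ge1$, there is a game with four states in which $L_K$ is of order exactly $K^{-\nu}$. In all these games Player 2 can pause.
\end{theorem}

The case $R=+\infty$ occurs as well, for instance in any game with one state. Our proofs of lower bounds use only an infinite set of durations, so they remain valid with $\liminf_n$ in the definition of $L_K$.

\subsection{Proof Outline}

\paragraph{Theorems \ref{thm:upper} and \ref{thm:sharp}}
On a block, a discounted optimal strategy keeps track of a geometric interpolation between $a$ and $b$, whereas the remaining duration is the arithmetic one. The block costs at most the largest gap between the two. For the converse we chain together copies of the Big Match \cite{BF68}. Under optimal play the state follows Moran's model \cite{M58}, and for large $N$ it stays near $1/2$ for most of the game. Player 2 can then collect almost the whole gap on almost every block.

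\paragraph{Theorems \ref{thm:regimes} and \ref{thm:examples}}
We introduce a function $\kappa(\theta)$, which measures how well one stationary strategy can serve all horizons in $[s,\theta s]$. It is defined through affine subsolutions of the Shapley equation. These can be concatenated into block strategies. Conversely, since $H_x$ is concave, averaging the guarantees of a block strategy at both ends of a block produces an affine subsolution. The function $\kappa$ is semi-algebraic, and its behavior near $R$ gives the three regimes. The examples are designed so that $\kappa$ can be estimated by hand.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\begin{lemma}\label{lem:scale}
Let $x$ be stationary, $s>0$, $t\ge0$ and $u=u_s(x)$. Then $H_x(tu)\ge\frac ts\,u-\big(\frac ts-1\big)_+$.
\end{lemma}

\begin{proof}
Fix a state $\omega$ and an action of Player 2. Let $\bar g\in[0,1]$ be the expected stage payoff under $x$, and let $A$ be the expected increment of $u$. By \eqref{eq:disc}, $\bar g+sA\ge u(\omega)$. Hence $\bar g+tA\ge\frac ts u(\omega)+(1-\frac ts)\bar g$.
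\end{proof}

\begin{lemma}\label{lem:block}
Let $0\le a<b$ be integers with $b\geq 2$. Define $\lambda$ by $(1-\lambda)^{b-a}=a/b$ if $a>0$, and by $\lambda=1/b$ if $a=0$. Let $x$ be optimal in $\Gamma_\lambda$. Then, for $a\le r\le b$,
\[
\Psi_x^{r-a}(av_\lambda)\ge rv_\lambda-
\begin{cases}\frac18(b-a)\ln(b/a)&\text{if }a>0,\\ b/e&\text{if }a=0.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $s$ be the horizon of $\Gamma_\lambda$. Set $\varphi(r):=b(1-\lambda)^{b-r}$ and $d_r:=r-\varphi(r)$. Since $\varphi(r+1)=(1+1/s)\varphi(r)$, Lemma \ref{lem:scale} gives
\[
\Psi_x(\varphi(r)v_\lambda)\ge\varphi(r+1)v_\lambda-(d_r-d_{r+1})_+ .
\]
Iterating, and using $0\le v_\lambda\le1$ at both ends, we get
\begin{equation}\label{eq:err}
\Psi_x^{r-a}(av_\lambda)\ge rv_\lambda-\Big[(-d_a)_++\sum_{i=a}^{r-1}(d_i-d_{i+1})_++(d_r)_+\Big].
\end{equation}

If $a=0$, then $\varphi(i+1)-\varphi(i)=\varphi(i+1)/b\le1$. So $d$ is nondecreasing, and $d_b=0$. The bracket equals $\varphi(0)=b(1-1/b)^b\le b/e$.

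If $a>0$, then $d$ is concave and $d_a=d_b=0$, so the bracket is at most $\max_r d_r$. Let $h:=\ln(b/a)$ and $\mu:=(b-a)/h\in(a,b)$. The function $\ln\varphi$ is affine with slope $1/\mu$. Hence $r-\varphi(r)$ is maximal over $\R$ at the point $r^*$ where $\varphi(r^*)=\mu$, and the maximum is
\[
r^*-\mu=\mu\big(\ln\varphi(r^*)-\ln\varphi(\mu)\big)=\mu\big(\ln\mu-\ln\varphi(\mu)\big).
\]
Hoeffding's inequality $\ln(1-w+we^h)\le wh+h^2/8$, valid for $w\in[0,1]$ \cite{H63}, says that $\ln r-\ln\varphi(r)\le h^2/8$ on $[a,b]$. The maximum is therefore at most $\mu h^2/8=(b-a)h/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]~

\Step{1}{The loss} The $K$ discount factors in \eqref{eq:calib} are of order $1/n$, so $n\norm{v_\lambda-v^*}=o(n)$ for each of them. On a block $[a,b)$ we have $W_a\ge av_\lambda-D_a-o(n)$. By Lemma \ref{lem:block}, for $a\le r\le b$, the difference $D_r-D_a$ is at most the error in that lemma plus $o(n)$. Summing over the blocks gives \eqref{eq:upper}.

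For $t_k=k/K$, the right-hand side of \eqref{eq:upper} is $\frac1{eK}+\frac{\ln K}{8K}$, and $1/e<3/8$. For $t_k=(k/K)^2$, put $m=2k-1$. The series of $\ln\frac{m+1}{m-1}$ gives
\[
\frac{2k-1}{4}\ln\frac k{k-1}\le\frac12\Big(1+\frac1{3(m^2-1)}\Big)=\frac12+\frac1{24k(k-1)} .
\]
So $K^2$ times the right-hand side of \eqref{eq:upper} is at most $\frac1e+\frac{K-1}2+\frac1{24}<\frac K2$.

\Step{2}{The constant payoff property} We use the main result of \cite{COZ21}, in the uniform form of \cite[Proposition 3.3]{RZ24}: for every $C>0$,
\[
\max_{\omega}\max_{1\le m\le C/\lambda}\big|\E^\omega_{x_\lambda,y_\lambda}[v^*(\omega_m)]-v^*(\omega)\big|\underset{\lambda\to0}{\longrightarrow}0 .
\]
There are $K$ blocks, each of length $O(1/\lambda)$. By the Markov property, $\E^\omega_{\sigma_n,\tau_n}[v^*(\omega_m)]=v^*(\omega)+o(1)$, uniformly in $m\le n+1$. At a stage $m$ of a block with discount factor $\lambda$, the Shapley equation gives
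\[
\E[g_m]=\E[v_\lambda(\omega_{m+1})]+\frac1\lambda\,\E[v_\lambda(\omega_m)-v_\lambda(\omega_{m+1})].
\]
The first term is $v^*(\omega)+o(1)$. Over any interval of stages inside the block, the second term telescopes to $o(1/\lambda)=o(n)$. Hence $\sum_{m\le\ceil{tn}}\E[g_m]=tnv^*(\omega)+o(n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

The states of $G_N$ are the numbers $0,\frac1N,\dots,1$. The states $0$ and $1$ are absorbing, with payoffs $0$ and $1$. In any other state $\omega$, Player 1 chooses $T$ or $B$, and Player 2 chooses $0$, $1$ or a third action.
\begin{itemize}
\item The third action gives the payoff $\omega$ and leaves the state unchanged.
\item The action $j\in\{0,1\}$ gives the payoff $j$.
\item Under $(T,0)$, the state moves to $\omega+\frac1N$ with probability $\omega$. Under $(T,1)$, it moves to $\omega-\frac1N$ with probability $1-\omega$. Otherwise it does not move.
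\end{itemize}
Let $\iota(\omega):=\omega$. If $x$ plays $T$ with probability $N/s\leq 1$, then $H_x(s\iota)=\iota$, so $u_s(x)=\iota$. The third action holds Player 1 to $\iota$. Thus $v^*=\iota$, and Player 2 can pause.

Define $\chi(\omega):=\omega(1-\omega)$ and
\[
Mf(\omega):=N\chi(\omega)\big(f(\omega+\tfrac1N)+f(\omega-\tfrac1N)-2f(\omega)\big),
\]
with $Mf=0$ at the absorbing states. This is the generator of a Markov chain, and $M\chi=-\frac2N\chi$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $\alpha\in(0,1)$ and $C_0>0$. Let $K$ be large and $n\ge K^3$. Consider a $K$-block strategy with $E_n\le\eps n$, where $\eps\le C_0/K$. By Remark \ref{rem:pause}, $0\le E_r\le E_{r+1}\le\eps n$. We only look at indices $\alpha n\le r<n$. The constants in $O(\cdot)$ depend on $N$, $\alpha$ and $C_0$ only.

\Step{1}{A one-stage inequality} Fix a nonabsorbing state $\omega$, which we omit from the notation. Let $p_r$ be the probability of $T$ under $z_r$, and set
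\[
\delta_r:=\frac{p_rr}N-1,\qquad \Delta_r^\pm:=E_r(\omega\pm\tfrac1N)-E_r(\omega),\qquad \pi_r:=(1-\omega)\Delta_r^--\omega\Delta_r^+ .
\]
The actions $1$ and $0$ of Player 2 give, respectively,
\[
E_{r+1}-E_r\ge(1-\omega)(\delta_r+p_r\Delta_r^-)\qquad\text{and}\qquad E_{r+1}-E_r\ge\omega(-\delta_r+p_r\Delta_r^+).
\]
Let $\ell(z):=\max\{(1-\omega)z,-\omega z\}$. This function is $1$-Lipschitz, and $\ell(z)\ge|z|/N$. Since $\Delta^-_r-\pi_r=\omega(\Delta^+_r+\Delta^-_r)$ and $\Delta^+_r+\pi_r=(1-\omega)(\Delta^+_r+\Delta^-_r)$, the two inequalities combine into
\begin{equation}\label{eq:onestage}
E_{r+1}-E_r\ge\ell(\delta_r+p_r\pi_r)+\frac{p_r}N\,ME_r .
\end{equation}
We have $p_r=O((1+|\delta_r|)/n)$, and both $\pi_r$ and $ME_r$ are $O(n/K)$. So \eqref{eq:onestage} implies
\[
|\delta_r|/N\le E_{r+1}-E_r+O\big((1+|\delta_r|)/K\big).
\]
For large $K$, the last $|\delta_r|$ is absorbed by the left-hand side. Summing over $r$, we obtain
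\begin{equation}\label{eq:L1}
\sum_r|\delta_r|=O(n/K).
\end{equation}

\Step{2}{The contribution of one interval} Cut the range of indices at the boundaries of the blocks. Cut it further where needed, so as to obtain at most $K+O(\sqrt K)$ intervals $A=[a,b)$, each of length $|A|\le n/\sqrt K$. Set
\[
o_A:=\norm{E_b-E_a}\qquad\text{and}\qquad S_A:=\max_\omega\sum_{r\in A}|\delta_r(\omega)| .
\]
By the monotonicity of $E_r$ and by \eqref{eq:L1}, both $\sum_Ao_A$ and $\sum_AS_A$ are $O(n/K)$.

On $A$, the probability $p_r$ equals a constant $p$. Summing $p/N=(1+\delta_r)/r$ over $A$ gives
\begin{equation}\label{eq:p}
\frac{|A|}b-O\Big(\frac{S_A}n\Big)\le\frac{|A|p}N\le\frac{|A|}a+O\Big(\frac{S_A}n\Big).
\end{equation}
In particular $|A|p=O(K^{-1/2})$. Now sum \eqref{eq:onestage} over $r\in A$. Replacing $\pi_r$ and $ME_r$ by $\pi_a$ and $ME_a$ costs $O(K^{-1/2}o_A)$. By \eqref{eq:p}, replacing then $\frac{|A|p}NME_a$ by $\frac{|A|}aME_a$ costs $O\big((S_A+|A|^2/n)/K\big)$.

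It remains to estimate $\sum_{r\in A}\ell(\delta_r+p\pi_a)$. The argument of $\ell$ is affine in $r$, with slope $p/N$. We have $\ell(z)\ge(y-\omega)z$ for all $y\in[0,1]$. Choose weights $y_r\in[0,1]$ of total mass $k:=\omega|A|$, placed on the largest indices of $A$. Then $\sum_{r\in A}(y_r-\omega)=0$. The sum $\sum_{r\in A}(y_r-\omega)r$ equals $k(|A|-k)/2$ when $k$ is an integer, and it is affine in $k$ between consecutive integers. It is thus at least $\chi(\omega)|A|^2/2-1/8$. With \eqref{eq:p}, this gives
\[
\sum_{r\in A}\ell(\delta_r+p\pi_a)\ge\frac{|A|^2}{2b}\chi(\omega)-O(K^{-1/2}S_A)-1 .
\]
Collecting the errors, we obtain the vector inequality
\begin{equation}\label{eq:interval}
E_b\ge\Big(\mathrm{Id}+\frac{|A|}aM\Big)E_a+\frac{|A|^2}{2b}\chi-e_A,
\qquad e_A\ge0,\quad\sum_Ae_A=O(nK^{-3/2}).
\end{equation}
It holds trivially at the absorbing states.

\Step{3}{Summation} For large $K$, the matrices $\mathrm{Id}+\frac{|A|}aM$ are stochastic. They multiply $\chi$ by
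\[
1-\frac{2|A|}{Na}=\Big(\frac ab\Big)^{2/N}\exp\big(O(|A|^2/n^2)\big).
\]
Iterate \eqref{eq:interval}, starting from a nonnegative vector, and evaluate at $\omega=1/2$. This yields
\begin{equation}\label{eq:sum}
\eps\ge\frac{1-O(K^{-1/2})}{8}\sum_{A=[a,b)}\Big(\frac bn\Big)^{2/N-1}\Big(\frac{|A|}n\Big)^2-O(K^{-3/2}).
\end{equation}
By the Cauchy--Schwarz inequality, the sum is at least
\[
\frac1{K+O(\sqrt K)}\Big(\sum_A\Big(\frac bn\Big)^{1/N-1/2}\frac{|A|}n\Big)^2
=\frac1K\Big(\int_\alpha^1t^{1/N-1/2}\,dt+o(1)\Big)^2 ,
\]
where $o(1)$ refers to $K\to+\infty$. Apply this with $\eps=L_K(G_N)+K^{-2}$, and let $\alpha\to0$. We get $\liminf_K KL_K(G_N)\ge\frac18\big(\frac{2N}{N+2}\big)^2$.

For equal blocks, no further cut is needed in Step 2, and the sum in \eqref{eq:sum} is $\frac1K\big(\int_\alpha^1t^{2/N-1}dt+o(1)\big)$. If $\liminf_K KL^=_K(G_N)$ is finite, we apply this along a subsequence on which $KL_K^=(G_N)$ converges to it. Letting $\alpha\to0$ gives the bound $N/16$. The last assertion of the theorem follows from Theorem \ref{thm:upper} by letting $N\to+\infty$.
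\end{proof}

\section{Preliminary Results for the Proof of Theorem \ref{thm:regimes}}\label{sec:prelim}

We use the following standard facts \cite{BCR98,vdD98}. A set defined by a first-order formula over the reals is semi-algebraic. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A bounded semi-algebraic function of one variable has a limit at infinity. A positive semi-algebraic function of $h>0$ is equivalent to $ch^\nu$ as $h\to0$, for some $c>0$ and some rational $\nu$.

\subsection{Certificates}

\begin{definition}
Let $\theta>1$, $s>0$ and $\epsilon\ge0$. An \emph{$\epsilon$-certificate on $[s,\theta s]$} is a pair $(x,f)$, where $x$ is a stationary strategy and $f:\R\to\R^\Omega$ is an affine map with slope $f'$, such that
\[
\norm{f(s)-sv^*}\le\epsilon s,\qquad\norm{f'-v^*}\le\epsilon,\qquad H_x(f(t))\ge v^*-\epsilon\quad\text{for all }t\in[s,\theta s].
\]
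\end{definition}

By concavity, it is enough to check the last condition at $t=s$ and $t=\theta s$. The first two conditions imply
\begin{equation}\label{eq:close}
\norm{f(t)-tv^*}\le\epsilon t\qquad\text{for all }t\ge s .
\end{equation}
The infimum of the $\epsilon$ for which a certificate exists is a semi-algebraic function of $(\theta,s)$. It is at most $1$, as $f=0$ shows. We denote by $\kappa(\theta)$ its limit as $s\to+\infty$. The function $\kappa$ is semi-algebraic and nondecreasing.

\begin{proposition}\label{prop:kappa}
Let $\theta>1$. Then $\kappa(\theta)\le\theta-1$. Moreover, $\kappa(\theta)=0$ if and only if $\theta\le R$.
\end{proposition}

\begin{proof}
Let $x$ be stationary and $t\ge s$. By Lemma \ref{lem:scale} and \eqref{eq:disc},
\begin{equation}\label{eq:lip}
H_x(tu_s(x))\ge u_s(x)-(t/s-1)\qquad\text{and}\qquad u_t(x)\ge u_s(x)-(t/s-1).
\end{equation}
Taking $x$ optimal for the horizon $s$ and $f(t)=t\bar v_s$, the first inequality gives $\kappa(\theta)\le\theta-1$. Since $u_t(x)\le\bar v_t\to v^*$, the second inequality and a diagonal argument show that a limit of robust ratios is robust. Hence $\theta$ is robust if and only if $\theta\le R$.

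Suppose that $\theta$ is robust. Let $f$ be the affine map that agrees with $t\mapsto tu_t(x^s)$ at $s$ and at $\theta s$. By \eqref{eq:disc}, $(x^s,f)$ is an $o(1)$-certificate, so $\kappa(\theta)=0$.

Conversely, let $(x,f)$ be an $\epsilon$-certificate on $[s,\theta s]$, let $t$ be in this interval, and set $w:=f(t)/t$. By \eqref{eq:close}, $H_x(tw)\ge w-2\epsilon$. So $u_t(x)\ge w-2\epsilon\ge v^*-3\epsilon$. If $\kappa(\theta)=0$, it follows that $\theta$ is robust.
\end{proof}

When $R=1$, Proposition \ref{prop:kappa} shows that there are $c_0>0$ and a rational $\nu\ge1$ such that
\begin{equation}\label{eq:nu}
\kappa(1+h)\sim c_0h^\nu\qquad\text{as }h\to0 .
\end{equation}

\begin{remark}\label{rem:addpause}
Any game can be turned into one where Player 2 can pause, by adding the required actions. This replaces $H_x(f)$ by $\min(H_x(f),v^*)$. The limit value is unchanged, by \eqref{eq:disc} applied to $w=\bar v_s$ and an optimal $x$. The certificates are then unchanged too, and so are $R$ and $\nu$.
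\end{remark}

\subsection{From Certificates to Block Strategies}

\begin{proposition}\label{prop:chain}
Let $0<\alpha<\beta\le1$, $k\ge1$, $\theta:=(\beta/\alpha)^{1/k}$ and $\epsilon>\kappa(\theta)$. One can choose $z_r$ for $\ceil{\alpha n}\le r<\ceil{\beta n}$, using at most $k$ blocks, so that whatever the other $z_r$,
\[
D_r\le D_{\ceil{\alpha n}}+5\epsilon\beta n+o(n)\qquad\text{for }\ceil{\alpha n}\le r\le\ceil{\beta n}.
\]
\end{proposition}

\begin{proof}
For large $s$, select an $\epsilon$-certificate $(x^s,f_s)$ on $[s,\theta s]$, semi-algebraically in $s$. Then $f_s(s)/s$ converges to a vector $w$ with $\norm{w-v^*}\le\epsilon$. The same $w$ will serve for all the blocks, which prevents the errors from being multiplied by $k$.

Set $s_i:=\alpha\theta^in$ and $r_i:=\ceil{s_i}$. On $[r_i,r_{i+1})$, play $x:=x^{s_i}$, and write $f:=f_{s_i}$. Every $r$ in this block lies in $[s_i,\theta s_i]$, so
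\[
\Psi_x(f(r))\ge f(r)+v^*-\epsilon\ge f(r+1)-2\epsilon .
\]
Moreover $f(r_i)=r_iw+o(n)$ and $f'\ge w-2\epsilon$. Hence, for $r_i\le r\le r_{i+1}$,
\[
\Psi_x^{r-r_i}(r_iw)\ge rw-4\epsilon(r-r_i)-o(n).
\]
Starting from $W_{r_0}\ge r_0w-\epsilon r_0-D_{r_0}$ and going through the blocks, we get
\[
W_r\ge rw-4\epsilon r-D_{r_0}-o(n)\ge rv^*-5\epsilon r-D_{r_0}-o(n).\qedhere
\]
\end{proof}

\subsection{From Block Strategies to Certificates}

\begin{proposition}\label{prop:average}
Let $0<\alpha<\beta\le1$. Suppose that for infinitely many $n$ there is a Markov strategy that is constant on $[a,b):=[\ceil{\alpha n},\ceil{\beta n})$ and satisfies
\[
\norm{E_r}\le\eps n\quad\text{and}\quad\norm{E_r-E_{r'}}\le\eta n\qquad\text{for all }r,r'\in[a,b].
\]
Then, for $0<\mu<(\beta-\alpha)/2$,
\[
\kappa\Big(\frac{\beta-\mu}{\alpha+\mu}\Big)\le\max\Big\{\frac\eps\alpha,\frac\eta\mu\Big\}.
\]
\end{proposition}

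\begin{proof}
Let $x$ be the stationary strategy used on $[a,b)$, and let $m:=\ceil{\mu n}$. Let $f_0$ and $f_1$ be the averages of $W_r$ over $[a,a+m)$ and over $[b-m,b)$. Let $s_0$ and $s_1$ be the corresponding averages of $r$. Since $H_x(W_r)=W_{r+1}-W_r$, concavity gives
\[
H_x(f_0)\ge\frac{W_{a+m}-W_a}m\ge v^*-\frac\eta\mu,
\qquad
H_x(f_1)\ge\frac{W_b-W_{b-m}}m\ge v^*-\frac\eta\mu .
\]
Let $f$ be the affine map with $f(s_0)=f_0$ and $f(s_1)=f_1$. We have $\norm{f_0-s_0v^*}\le\eps n\le(\eps/\alpha)s_0$. For large $n$ we also have $s_1-s_0=b-a-m\ge m$, so $\norm{f'-v^*}\le\eta/\mu$. Thus $(x,f)$ is a certificate on $[s_0,s_1]$ with the announced error. Finally, $s_0\to+\infty$, and $s_1/s_0$ tends to $\frac{\beta-\mu/2}{\alpha+\mu/2}>\frac{\beta-\mu}{\alpha+\mu}$.
\end{proof}

\section{Proof of Theorem \ref{thm:regimes}}\label{sec:regimes}

\begin{proof}
We write $L_K$ for $L_K(\Gamma)$. Note that $D_r\le r$ for every strategy, because $W_r\ge0$.

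\Step{1}{Upper bounds when $R>1$} Let $1<\theta\le R$ be finite, so that $\kappa(\theta)=0$. Apply Proposition \ref{prop:chain} with $\alpha=\theta^{-K}$, $\beta=1$, $k=K$ and $\epsilon$ arbitrarily small. Extend the lowest block down to $r=0$. This gives $L_K\le\theta^{-K}$. For $R<+\infty$, take $\theta=R$. For $R=+\infty$, let $\theta\to+\infty$.

\Step{2}{Upper bound when $R=1$} By \eqref{eq:nu}, there is $C_1$ with $\kappa(1+h)<C_1h^\nu$ for all $h\in(0,1]$. Let $k\ge2$ and $i_0:=\ceil{\nu\log_2k}$. For $0\le i<i_0$, apply Proposition \ref{prop:chain} on $[2^{-i-1},2^{-i}]$ with $k_i:=\ceil{k2^{-i/(2\nu)}}$ blocks. Since $2^{1/k_i}\le1+1/k_i$, we may take $\epsilon=C_1k^{-\nu}2^{i/2}$. Use one more block for the indices below $2^{-i_0}n$. The limit loss is at most
\[
2^{-i_0}+5C_1k^{-\nu}\sum_{i\ge0}2^{-i/2}=O(k^{-\nu}),
\]
and the number of blocks is $1+\sum_ik_i=O(k)$. As $L_K$ is nonincreasing in $K$, we get $L_K\le CK^{-\nu}$.

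\medskip
For the lower bounds, fix $K$ and $\eps>L_K$. For infinitely many $n$, there is a $K$-block strategy such that $\norm{E_r}\le\eps n$ for all $r$. Proposition \ref{prop:average} then applies inside any block, with $\eta=2\eps$.

\Step{3}{Lower bound when $1<R<+\infty$} The function $\kappa$ is positive, nondecreasing and semi-algebraic on $(R,+\infty)$. So there are $c_1>0$ and $\xi\ge0$ with $\kappa(R+h)\ge c_1h^\xi$ for $h\in(0,1]$. Let $\zeta:=1/(\xi+2)$, and fix $\Lambda\ge1$ with $\Lambda^{-\zeta}<c_1/2$. Define the continuous increasing function
\[
\Phi(\alpha):=R\alpha\big(1+4(\eps/\alpha)^\zeta\big).
\]

We claim that if $\alpha\ge\Lambda\eps$, and if the strategy is constant on $[\ceil{\alpha n},\ceil{\beta n})$ for infinitely many $n$, then $\beta\le\Phi(\alpha)$. Set $h:=(\eps/\alpha)^\zeta\le1$ and $\mu:=h\alpha$. If $\beta>\Phi(\alpha)$, then
\[
\frac{\beta-\mu}{\alpha+\mu}>\frac{R+4Rh-h}{1+h}\ge R+h .
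\]
Proposition \ref{prop:average} gives $c_1h^\xi\le2\eps/(h\alpha)=2h^{\xi+1}$. This contradicts $h\le\Lambda^{-\zeta}<c_1/2$, and proves the claim.

Along a subsequence, the boundaries of the blocks, divided by $n$, converge to numbers $0=t_0\le\dots\le t_K=1$. Let $\hat t_k:=\max(t_k,\Lambda\eps)$. The claim and the continuity of $\Phi$ give $\hat t_k\le\Phi(\hat t_{k-1})$. Since the iterates of $\Phi$ satisfy $\Phi^k(\Lambda\eps)\ge R^k\eps$, we obtain
\[
1\le\hat t_K\le\Phi^K(\Lambda\eps)\le\Lambda\eps R^K\prod_{k\ge0}\big(1+4R^{-k\zeta}\big).
\]
The product converges and depends only on $\Gamma$. Hence $\eps\ge cR^{-K}$.

\Step{4}{Lower bounds when $R=1$} Cut $[1/2,1]$ into $2K$ intervals $[\alpha,\beta]$ of length $1/(4K)$. The strategy changes at most $K-1$ times. So, along a subsequence, there are $K$ fixed intervals for which it is constant on $[\ceil{\alpha n},\ceil{\beta n})$. Take $\mu:=1/(16K)$, so that $\frac{\beta-\mu}{\alpha+\mu}\ge1+\frac1{8K}$. On any of these intervals, Proposition \ref{prop:average} gives
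\[
\kappa\Big(1+\frac1{8K}\Big)\le32K\eps .
\]
With \eqref{eq:nu}, this yields $\eps\ge cK^{-\nu-1}$.

Suppose now that Player 2 can pause. Each coordinate of $E_r$ is nondecreasing, so the total increase of $\sum_\omega E_r(\omega)$ is at most $|\Omega|\eps n$. On one of the $K$ intervals, which we fix along a further subsequence, this increase is at most $|\Omega|\eps n/K$. Proposition \ref{prop:average} applies there with $\eta=|\Omega|\eps/K$, and gives
\[
\kappa\Big(1+\frac1{8K}\Big)\le16|\Omega|\eps .
\]
Hence $\eps\ge cK^{-\nu}$. Letting $\eps$ decrease to $L_K$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:examples}}\label{sec:examples}

\subsection{Prescribing the Ratio}

Let $c\in(0,1/2)$. Consider the Big Match with one more column, where a star denotes absorption:
\[
\begin{pmatrix}1^*&0^*&c\\0&1&c\end{pmatrix}.
\]
If $x$ plays the top row with probability $p$, then in the nonabsorbing state
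\[
u_t(x)=\min\Big\{\frac{p(t+1)}{1+pt},\ \frac{1-p}{1+pt},\ c\Big\}.
\]
The choice $p=1/(t+2)$ shows that the limit value is $c$, so the third column pauses the game. A family $(p_s)$ guarantees $c-o(1)$ on $[s,\theta s]$ if and only if
\[
\liminf_s\, sp_s\ge\frac c{1-c}\qquad\text{and}\qquad\limsup_s\,\theta sp_s\le\frac{1-c}c .
\]
Hence $R=\big(\frac{1-c}c\big)^2$, which takes every value in $(1,+\infty)$.

\subsection{Prescribing the Exponent}

Let $\nu=P/Q$, with integers $P\ge Q\ge1$. We use payoffs in $[-1,2]$. Mapping them affinely to $[0,1]$ divides $\kappa$ and $L_K$ by $3$.

There are two absorbing states $\omega_+$ and $\omega_-$, with payoffs $1$ and $-1$, and two other states $\omega_1$ and $\omega_2$. Unless stated otherwise, the payoff is $0$ and the state does not move. In both $\omega_1$ and $\omega_2$, Player 2 has a column to which this default always applies. The other columns are as follows.

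In $\omega_1$, the rows are $T,0,1,\dots,Q$.
\begin{itemize}
\item Column $\mathsf{left}$ pays $0$ against row $Q$ and $-1$ against the other rows. Against $T$, it leads to $\omega_+$.
\item Column $\mathsf{right}$ pays $2$ against row $Q$ and $1$ against the other rows. Against $T$, it leads to $\omega_-$.
\item Column $k\in\{1,\dots,Q\}$ leads to $\omega_2$ against row $k-1$, and pays $-1$ against row $k$.
\end{itemize}
In $\omega_2$, the rows are $0,1,\dots,P$.
\begin{itemize}
\item Column $k\in\{1,\dots,P\}$ leads to $\omega_1$ against row $k-1$, and pays $1$ against row $k$.
\item A last column pays $-1$ against row $P$.
\end{itemize}
The idea is that row $Q$ protects Player 1 in $\omega_1$ against an error on the horizon. A protection $h$ requires $\omega_2$ to be better than $\omega_1$ by about $h^{1/Q}$, and maintaining this difference in $\omega_2$ costs about $h^{P/Q}$ per stage.

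Write $(x_i)$ and $(y_i)$ for the mixed actions of Player 1 in $\omega_1$ and $\omega_2$. For $F\in\R^\Omega$, let $\psi:=F(\omega_2)-F(\omega_1)$. The condition $H_x(F)\ge-\epsilon$ in the states $\omega_1$ and $\omega_2$ reads
\begin{align}
-1+x_Q+x_T\big(F(\omega_+)-F(\omega_1)\big)&\ge-\epsilon,\label{eq:left}\\
1+x_Q+x_T\big(F(\omega_-)-F(\omega_1)\big)&\ge-\epsilon,\label{eq:right}\\
\psi x_{k-1}-x_k&\ge-\epsilon\qquad(1\le k\le Q),\label{eq:xs}\\
y_k-\psi y_{k-1}&\ge-\epsilon\qquad(1\le k\le P),\qquad\qquad y_P\le\epsilon .\label{eq:ys}
\end{align}
List the states in the order $\omega_1,\omega_2,\omega_+,\omega_-$. With $F=(0,0,s,-s)$, $x_T=1/s$, $x_0=1-1/s$ and $y_0=1$, these inequalities hold for $\epsilon=0$. So Player 1 guarantees $0$ by \eqref{eq:disc}, and the default column holds him to $0$. Thus $v^*=(0,0,1,-1)$, and Player 2 can pause. By Proposition \ref{prop:kappa} and Theorem \ref{thm:regimes}, it remains to prove that $\kappa(1+h)$ is of order $h^{P/Q}$ as $h\to0$.

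\Step{1}{Upper bound} Let $h$ be small enough that $\psi:=(4h)^{1/Q}\le1/2$, and let $s\ge2$. Take
\[
f(t):=(0,\psi,t,-t),\qquad x_T:=1/s,\qquad x_k:=\psi^kx_0,\qquad y_k:=\psi^ky_0,
\]
where $x_0$ and $y_0$ normalize the two distributions. Then $x_0\ge1/4$, so $x_Q\ge h$. For $t\in[s,(1+h)s]$ and $F=f(t)$, the left-hand sides of \eqref{eq:left} and \eqref{eq:right} are nonnegative. The differences in \eqref{eq:xs} and \eqref{eq:ys} vanish, and $y_P\le\psi^P$. Since $f'=v^*$ and $\norm{f(s)-sv^*}=\psi$, we get $\kappa(1+h)\le(4h)^{P/Q}$.

\Step{2}{Lower bound} Let $(x,f)$ be an $\epsilon$-certificate on $[s,(1+h)s]$, where $\epsilon$ is smaller than a constant depending only on $P$ and $Q$. Take $F=f(s)$, and set $\bar\psi:=\min(\psi_+,1)$. By \eqref{eq:ys}, $y_k\ge\bar\psi y_{k-1}-\epsilon$. So for every $k$,
\[
\epsilon\ge y_P\ge\bar\psi^{P}y_k-P\epsilon .
\]
Some $y_k$ is at least $1/(P+1)$, hence $\bar\psi^P\le(P+1)^2\epsilon<1$. In particular $\bar\psi=\psi_+$. Then \eqref{eq:xs} gives $x_Q\le\psi_+^Q+Q\epsilon=O(\epsilon^{Q/P})$.

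Now apply \eqref{eq:left} to $F=f(s)$ and \eqref{eq:right} to $F=f((1+h)s)$. Using \eqref{eq:close}, we obtain
\[
x_Ts\,(1+2\epsilon)\ge1-x_Q-\epsilon\qquad\text{and}\qquad(1+h)\,x_Ts\,(1-2\epsilon)\le1+x_Q+\epsilon .
\]
Dividing the second inequality by the first gives $h=O(\epsilon^{Q/P})$. Thus $\kappa(1+h)\ge c\,h^{P/Q}$ for small $h$, which completes the proof of Theorem \ref{thm:examples}. \qed

\section{Perspectives}\label{sec:persp}

When $R=1$ and Player 2 cannot pause, a factor $K$ separates the two bounds of Theorem \ref{thm:regimes}. By Remark \ref{rem:addpause}, the upper bound is the exact order for the game with pauses added. We do not know whether it is always the exact order for the original game. The obstacle is that $E_r$ need not be monotone, so that a few very short blocks might make up for the loss incurred on the long ones.

Theorem \ref{thm:regimes} measures the loss from every stage. If only the first stage counts, its upper bounds still hold, but without pauses the difficult states might be avoidable later in the game, and the classification is open. One may also let the switching times depend on the history and count their expected number. Our lower bounds do not cover such strategies.

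\begin{thebibliography}{99}

\bibitem{BK76} T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games. \emph{Mathematics of Operations Research}, 1:197--208, 1976.

\bibitem{BK78} T.~Bewley and E.~Kohlberg. On stochastic games with stationary optimal strategies. \emph{Mathematics of Operations Research}, 3:104--125, 1978.

\bibitem{BF68} D.~Blackwell and T.~S. Ferguson. The Big Match. \emph{Annals of Mathematical Statistics}, 39:159--163, 1968.

\bibitem{BCR98} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{COZ21} O.~Catoni, M.~Oliu-Barton and B.~Ziliotto. Constant payoff in zero-sum stochastic games. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57, 2021. arXiv:1811.04518.

\bibitem{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{FTV01} J.~Flesch, F.~Thuijsman and O.~J. Vrieze. Stationary strategies in zero-sum stochastic games. \emph{International Game Theory Review}, 3:283--290, 2001.

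\bibitem{HIN25} K.~A. Hansen, R.~Ibsen-Jensen and A.~Neyman. Stochastic games with limited public memory. arXiv:2505.02623, 2025.

\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{M58} P.~A.~P. Moran. Random processes in genetics. \emph{Proceedings of the Cambridge Philosophical Society}, 54:60--71, 1958.

\bibitem{N03} A.~Neyman. Stochastic games and nonexpansive maps. In A.~Neyman and S.~Sorin, editors, \emph{Stochastic Games and Applications}, pages 397--415. Kluwer, 2003.

\bibitem{RZ24} T.~Ragel and B.~Ziliotto. Constant payoff property in zero-sum stochastic games with a finite horizon. arXiv:2409.05683, 2024.

\bibitem{Sh53} L.~S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39:1095--1100, 1953.

\bibitem{SVV10} S.~Sorin, X.~Venel and G.~Vigeral. Asymptotic properties of optimal trajectories in dynamic programming. \emph{Sankhya A}, 72:237--245, 2010.

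\bibitem{Z16} B.~Ziliotto. A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games. \emph{Mathematics of Operations Research}, 41:1522--1534, 2016.

\bibitem{Z18} B.~Ziliotto. Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games. \emph{Games and Economic Behavior}, 108:486--503, 2018.

\end{thebibliography}
\end{document}
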